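# A Sharp Threshold for Finding Stable, Semi-Stable and Preferred Extensions in $k$-Compact Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An argumentation framework (AF) is compact if each argument belongs to an extension, and conflict-explicit if arguments that never occur together in an extension are joined by an attack. Both properties have been proposed as aids in the search for extensions. We determine how much information of this kind an efficient search needs. Call an AF without self-attacks *$k$-compact* if every conflict-free set of at most $k$ arguments lies in an extension. The case $k=1$ is compactness, and $k=2$ adds conflict-explicitness. For stable, semi-stable and preferred semantics and every fixed $\varepsilon>0$, finding an extension of an AF with $n$ arguments that is promised to be $k$-compact is NP-hard for $k\le(1-\varepsilon)\sqrt{(n\ln n)/2}$ and takes polynomial time for $k\ge(1+\varepsilon)\sqrt{(n\ln n)/2}$. Existence has a lower threshold: the least $k$ for which $k$-compactness under preferred semantics guarantees a stable extension is $\Theta(\sqrt n)$.

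## 1 Introduction

Abstract argumentation frameworks (AFs) represent a debate as a directed graph of arguments and attacks (Dung 1995). A semantics selects the jointly acceptable sets of arguments, called extensions. Since reasoning about extensions is usually intractable, much work has gone into subclasses, such as symmetric or bipartite AFs (Coste-Marquis, Devred, and Marquis 2005; Dunne 2007).

Baumann et al. (2014) introduced two subclasses that are defined through the extensions themselves. In a *compact* AF, every argument occurs in an extension. In a *conflict-explicit* AF, two arguments that share no extension are joined by an attack. One of their motivations was computational: compactness keeps useless arguments out of the search space, and explicit conflicts spare a solver the work of deriving them. They showed that acceptance is easy in compact AFs, while verification stays coNP-complete for preferred, semi-stable and stage semantics. Their conjecture that conflicts can always be made explicit was later refuted (Linsbichler, Spanring, and Woltran 2015; Baumann et al. 2016).

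We study the question behind this programme. If an AF has these properties, can an extension be found efficiently? If not, how much more has to be assumed? Consider the following AF.

$$a'\ \leftrightarrow\ a\ \rightarrow\ v\ \leftarrow\ b\ \leftrightarrow\ b',\qquad v\rightarrow u .$$

Its stable extensions are $\{a,b,u\}$, $\{a,b',u\}$, $\{a',b,u\}$ and $\{a',b',v\}$, so it is compact and conflict-explicit. Nevertheless, a solver that picks $a'$, $b'$ and $u$ is stuck, because these three arguments form an implicit conflict.

We therefore call an AF without self-attacks *$k$-compact* if every conflict-free set of at most $k$ arguments is contained in an extension. A solver can then make any $k$ non-conflicting choices without error. Extensions may, however, be far larger than $k$. For AFs with $n$ arguments, the decisive value of $k$ turns out to be

$$\kappa(n)=\sqrt{\tfrac12\,n\ln n}.$$

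Our results are as follows, where $\varepsilon>0$ is fixed and $k$-compactness is a promise on the input.

- **Algorithm.** If an AF is $(1+\varepsilon)\kappa(n)$-compact under stable, semi-stable or preferred semantics, then a stable extension can be found in deterministic polynomial time (Theorem 12). This extension is also semi-stable and preferred.
- **Matching hardness.** Finding a stable, semi-stable, preferred or stage extension is NP-hard for AFs that are $(1-\varepsilon)\kappa(n)$-compact under all four semantics (Theorem 9). For fixed $k$, and thus for compact conflict-explicit AFs, time $2^{o(n)}$ is impossible under the Exponential Time Hypothesis (Corollary 7).
- **Existence and verification.** An AF that is $\lceil\sqrt{2n}\rceil$-compact under preferred semantics has a stable extension, and this bound is optimal up to a constant factor (Theorem 2, Corollary 4). Verification passes from coNP-hard to tractable at $k=\Theta(\sqrt n)$ for semi-stable semantics, but stays coNP-hard at $k=(\frac15-\varepsilon)n$ for preferred semantics (Theorem 5).

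The closest earlier work outside argumentation is on constraint networks. Gottlob (2012) proved that finding a solution of a minimal $k$-ary network is NP-hard for each fixed $k\ge2$. Abramsky, Gottlob, and Kolaitis (2013) and Ham and Jackson (2016) obtained hardness results for instances in which all locally consistent assignments to a fixed number of variables extend to solutions. We take from Gottlob the idea of using redundancy to make a hard instance tolerate arbitrary choices. His construction grows exponentially with $k$, whereas locating the threshold requires one of asymptotically optimal size, together with a matching algorithm. Within argumentation, Kröll, Pichler, and Woltran (2017) classify the related problem of enumerating all extensions, including on restricted classes. Other borrowed techniques are credited where they are used.

## 2 Preliminaries

An AF is a pair $F=(A,R)$, where $A$ is a finite non-empty set and $R\subseteq A\times A$. If $(a,b)\in R$, then $a$ *attacks* $b$. Two arguments are *in conflict* if one attacks the other. A set attacks whatever its members attack. For $S\subseteq A$, the *range* $S^+$ consists of $S$ and the arguments it attacks, and $N(S)$ is the set of arguments in conflict with a member of $S$. We write $[m]=\{1,\dots,m\}$.

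A set is *conflict-free* if it attacks none of its members. It is *admissible* if, in addition, it attacks every attacker of its members. A conflict-free set $S$ is

- *naive* if it is a $\subseteq$-maximal conflict-free set;
- *stable* ($\mathit{stb}$) if $S^+=A$;
- *preferred* ($\mathit{pref}$) if it is a $\subseteq$-maximal admissible set;
- *semi-stable* ($\mathit{sem}$) if it is admissible and its range is $\subseteq$-maximal among admissible sets;
- *stage* if its range is $\subseteq$-maximal among conflict-free sets.

Every AF satisfies $\mathit{stb}(F)\subseteq\mathit{sem}(F)\subseteq\mathit{pref}(F)$ and $\mathit{sem}(F)\neq\emptyset$. If a stable extension exists, then the stable, semi-stable and stage extensions coincide (Caminada, Carnielli, and Dunne 2012).

Our computational problems come with a promise on the input, and algorithms need only work on inputs that satisfy it. Following Gottlob (2012), we call such a search problem NP-hard if a polynomial-time algorithm for it would imply $\mathrm P=\mathrm{NP}$. Throughout, $\varphi$ is a CNF formula with a non-empty set $X$ of variables and a non-empty set $C$ of clauses. Assignments are identified with sets of literals.

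## 3 $k$-Compact Argumentation Frameworks

**Definition 1.** Let $\sigma$ be a semantics and $k\ge0$. An AF is *$k$-compact under $\sigma$* if it has no self-attacks and each conflict-free set of size at most $k$ is contained in a $\sigma$-extension. The class of these AFs is denoted by $\mathit{CAF}^k_\sigma$.

Only the integer part of the bound matters, and from now on the letter $k$ denotes an integer. The 1-compact AFs are the compact ones, and the 2-compact AFs are those that are compact and conflict-explicit. The inclusions between the semantics give

$$\mathit{CAF}^k_{stb}\subseteq \mathit{CAF}^k_{sem}\subseteq \mathit{CAF}^k_{pref}\qquad\text{and}\qquad \mathit{CAF}^k_{stb}\subseteq \mathit{CAF}^k_{stage}.$$

**Example 1.** Take $k\ge1$ mutually attacking pairs $a_i,a_i'$, let every $a_i$ attack $v$, and let $v$ attack $u$. The set $\{a_1',\dots,a_k',u\}$ is naive and not admissible. Every other conflict-free set lies in a stable extension. So this AF is $k$-compact but not $(k+1)$-compact under all four semantics above.

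Our positive results rest on the fact that an argument which spoils a naive set, as $v$ does here, must have many attackers.

**Definition 2.** Let $T$ be conflict-free. The arguments in $L(T)=A\setminus(T\cup N(T))$ are *live*. An argument $v$ is *critical for $T$* if $v\notin I^+$ for some naive set $I\supseteq T$.

If no argument is critical for $T$, then every naive superset of $T$ is stable. An argument that is critical for $T$ is also critical for every subset of $T$.

**Lemma 1.** *Let $F\in\mathit{CAF}^k_{pref}$ and let $v$ be critical for $T$. Let $T'\subseteq T$ be such that every attacker of $v$ lies in $L(T)\cup N(T')$. Then $v$ has at least $k-|T'|$ attackers in $L(T)$. In particular, it has at least $k-|T|$ attackers in $L(T)$.*

*Proof.* Let $I\supseteq T$ be naive with $v\notin I^+$. As there are no self-attacks, every argument outside $I$ is in conflict with a member of $I$. Hence $v$ attacks some $u\in I$.

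No attacker of $v$ lies in $I$. For each attacker in $L(T)$, choose a member of $I$ in conflict with it, and let $J$ be the set of chosen arguments. Then $S=T'\cup J\cup\{u\}\subseteq I$ is conflict-free, and every attacker of $v$ lies in $N(S)$. So no conflict-free superset of $S$ attacks $v$. Since $v$ attacks $u$, no superset of $S$ is admissible. Therefore $|S|\ge k+1$, which gives $|J|\ge k-|T'|$.

The last claim holds because $T$ contains no attacker of $v$, so $T'=T$ is always allowed. ∎

Baumann et al. (2014) showed that $\mathit{CAF}^1_{stb}\subsetneq\mathit{CAF}^1_{sem}\subsetneq\mathit{CAF}^1_{pref}$. Our first theorem bounds how far apart these notions can be.

**Theorem 2.** *Let $F\in\mathit{CAF}^k_{pref}$ have $n$ arguments, let $d=\lceil\sqrt{2n}\rceil$, and suppose $k\ge d$. Then $F\in\mathit{CAF}^{k-d}_{stb}$. In particular, $F$ has a stable extension.*

*Proof.* Start with any conflict-free set $T$ of size at most $k-d$. As long as some live argument is critical for $T$, add one to $T$. By Lemma 1, a step taken when $|T|=t\le k$ removes at least $k-t+1$ arguments from $L(T)$, namely the added argument and its live attackers. If steps were taken at all sizes $t=k-d,\dots,k$, we would get

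$$n\ge 1+2+\dots+(d+1)>d^2/2\ge n .$$

So the process stops with $|T|\le k$.

Choose an admissible $E\supseteq T$ and a naive $I\supseteq E$. By admissibility, $T\cup N(T)\subseteq E^+\subseteq I^+$. An argument outside $I^+$ would thus be live and critical for $T$, and there is none. Hence $I$ is stable. ∎

To see that the order $\sqrt n$ is needed, we generalize the way in which Baumann et al. (2014) make the arguments of odd cycles acceptable.

**Definition 3.** A *block AF* is an AF $G$ without self-attacks, together with a partition of its arguments into blocks, such that attacks within a block are mutual and any two arguments from different blocks are in conflict.

For $k\ge1$, the AF $G[k]$ consists of disjoint copies $G_0,\dots,G_k$ of $G$ and of *selectors* $(j,g,K)$, where $j\in[k]$, $0\le g\le k$, and $K$ is a block. Distinct selectors attack each other if they share $j$ or share $g$. The selector $(j,g,K)$ also attacks all arguments of $G_g$ outside $K$.

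A *standard set* of $G[k]$ is the union of

- $k$ pairwise non-conflicting selectors;
- a maximal conflict-free subset of the block $K$ of $G_g$, for each chosen selector $(j,g,K)$;
- an admissible set $E$ of the one copy that has no chosen selector. We call $E$ the *remainder*.

**Lemma 3.** *Let $G$ be a block AF and $k\ge1$.*

1. *$G[k]$ has a stable extension iff $G$ has one.*
2. *A standard set is semi-stable iff its remainder is semi-stable in $G$.*
3. *$G[k]\in\mathit{CAF}^k_{sem}$.*

*Proof.* Let $S$ be a standard set with remainder $E$ in the copy $G_{g_0}$. It is conflict-free. Its range contains everything outside $G_{g_0}$ and meets $G_{g_0}$ in $E^+$. Since arguments of $G_{g_0}$ attack only within that copy, $S$ is admissible.

Conversely, an admissible set $D$ contains at most $k$ selectors, so it has none for some copy $G_g$. Its part $D_g$ in that copy is admissible in $G_g$, and $D^+$ meets $G_g$ in $D_g^+$. These two observations prove (1).

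(2) If $E$ is not semi-stable, replacing it by an admissible set of larger range enlarges $S^+$. Now let $E$ be semi-stable, and suppose that $D^+\supsetneq S^+$ for an admissible $D$. Then $E$ is not stable, so $G$ has no stable extension. A copy $G_g$ without a selector in $D$ is therefore not contained in $D^+$. This forces $g=g_0$ and $D_g^+\supsetneq E^+$, a contradiction.

(3) Let $T$ be conflict-free with $|T|\le k$. In each copy, the members of $T$ lie in a single block. If $T$ has a selector for that copy, they lie in the block it names. Suppose that $d$ copies meet $T$ but have no selector in $T$. Then $T$ has at most $k-d$ selectors, so we can use distinct unused indices $j$ to give each of these copies a selector for the appropriate block. Assign the remaining indices to distinct further copies. One copy is left, and it is disjoint from $T$. Thus $T$ extends to a standard set with a semi-stable remainder, and (2) applies. ∎

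**Corollary 4.** *For each $k\ge1$, some AF in $\mathit{CAF}^k_{sem}$ has $3(k+1)^2$ arguments and no stable extension.*

*Proof.* Let $G$ be the directed 3-cycle with singleton blocks. Then $G[k]$ has $3k(k+1)+3(k+1)$ arguments. Apply Lemma 3. ∎

We turn to verification, which asks whether a given set is an extension. For $k=1$ it is coNP-complete under both semi-stable and preferred semantics (Baumann et al. 2014). For larger $k$ the two semantics behave differently.

**Theorem 5.** *Fix $0<\varepsilon<1/5$, and let $n$ denote the number of arguments.*

1. *Verification under $\mathit{sem}$ is coNP-hard for AFs that are $(\frac12-\varepsilon)\sqrt n$-compact under $\mathit{sem}$. It takes polynomial time for AFs that are $\lceil\sqrt{2n}\rceil$-compact under $\mathit{sem}$.*
2. *Verification under $\mathit{pref}$ is coNP-hard even for AFs that are $(\frac15-\varepsilon)n$-compact under $\mathit{stb}$.*

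*Proof.* In the tractable case of (1), Theorem 2 gives $\mathit{sem}(F)=\mathit{stb}(F)$, and stability is easy to check.

For hardness we use a variant $G_\varphi$ of the translation of Dimopoulos and Torres (1996). Its four blocks are the set of literals over $X$ and the layers $Z_i=\{c_i\mid c\in C\}$ for $i\in\mathbb Z_3$. Complementary literals attack each other, and the literals of a clause $c$ attack $c_0,c_1,c_2$. Each member of $Z_i$ attacks all literals, all other members of $Z_i$, and all of $Z_{i+1}$.

A satisfying assignment is stable in $G_\varphi$. A member of $Z_i$ is in conflict with every other argument and does not attack $Z_{i-1}$, so it lies in no admissible set. A non-empty admissible set of literals must attack all layers, and so it satisfies $\varphi$. Thus, if $\varphi$ is unsatisfiable, $\emptyset$ is the only admissible set. Let $m$ be the number of arguments of $G_\varphi$.

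(1) The AF $G_\varphi[k]$ has $n=4k(k+1)+(k+1)m$ arguments. Taking $k$ to be a sufficiently large constant multiple of $m$ gives $k\ge(\frac12-\varepsilon)\sqrt n$. By Lemma 3, this AF is $k$-compact under $\mathit{sem}$, and a standard set with empty remainder is semi-stable iff $\varphi$ is unsatisfiable.

(2) Add to a single copy of $G_\varphi$ a group of five mutually attacking selectors for each $j\in[k+1]$. The group contains $(j,\bot)$, which attacks nothing else, and for each block $K$ a selector $(j,K)$, which attacks all of $G_\varphi$ outside $K$. Then $n=5(k+1)+m$, so $k\ge(\frac15-\varepsilon)n$ for a suitable $k=O(m)$.

Let $T$ be conflict-free with $|T|\le k$. It misses some group $j$, and its part in $G_\varphi$ lies in a block $K$. Add $(j,K)$, and add $(j',\bot)$ for every other group $j'$ missed by $T$. If some selector in $T$ names a block other than $K$, then $T$ is disjoint from $G_\varphi$ and the chosen selectors form a stable extension. Otherwise, extending the part of $T$ in $K$ to a maximal conflict-free subset of $K$ gives a stable extension. So the AF is $k$-compact under $\mathit{stb}$.

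Finally, the admissible supersets of $E=\{(j,\bot)\mid j\in[k+1]\}$ are the unions of $E$ with admissible sets of $G_\varphi$. Hence $E$ is preferred iff $\varphi$ is unsatisfiable. ∎

## 4 Limits of $k$-Compact AFs

We now show that finding an extension stays hard beyond the point where Theorem 2 guarantees a stable one. The reduction uses many copies of a formula, together with selectors that can switch copies off. Any few copies can be switched off simultaneously, which yields $k$-compactness. No choice switches off all copies, which yields hardness. The attacks from selectors to copies are specified by words.

**Definition 4.** Let $\Sigma$ be an alphabet with at least two letters, and let $0\le s\le B$ be integers. A *$(B,s)$-system* consists of sets $W_0,W_1,W_2\subseteq\Sigma^B$ with the following properties.

- **(W1)** For every $i$ and every $u\in\Sigma^B$, some $w\in W_i$ differs from $u$ in all positions.
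- **(W2)** If $w\in W_i$ and $w'\in W_{i'}$ with $i\ne i'$, then $w$ and $w'$ agree in at most $s$ positions.

Given such a system and a formula $\varphi$, we define an AF $F_\varphi$. It has a *selector* $y_{j,a}$ for each position $j\in[B]$ and letter $a\in\Sigma$. For each pair $\gamma=(i,w)$ with $i\in\mathbb Z_3$ and $w\in W_i$, it has a *gadget* consisting of a literal argument $l^\gamma$ for each literal $l$ over $X$ and a clause argument $c^\gamma$ for each $c\in C$. The *layer* $Z_i$ is the set of clause arguments of all gadgets $(i,w)$. The attacks are as follows.

1. Distinct selectors of the same position attack each other. So do complementary literals of the same gadget.
2. For $\gamma=(i,w)$, the argument $c^\gamma$ is attacked by $l^\gamma$ for each $l\in c$, and by $y_{j,w_j}$ for each $j\in[B]$.
3. Each clause argument attacks all literal arguments of its gadget.
4. Each member of $Z_i$ attacks all other members of $Z_i$ and all of $Z_{i+1}$.

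The number of arguments is

$$n=B|\Sigma|+(|W_0|+|W_1|+|W_2|)\,(2|X|+|C|).\tag{1}$$

Any two clause arguments are in conflict, so a conflict-free set contains at most one.

**Lemma 6.** *If $\varphi$ is satisfiable, then*

1. *$F_\varphi\in\mathit{CAF}^{B-s}_{stb}$, and*
2. *every preferred extension of $F_\varphi$ contains, within some gadget, a consistent set of literals that meets every clause of $\varphi$.*

*Proof.* Let $\alpha$ be a satisfying assignment.

(1) Let $T$ be conflict-free with $|T|\le B-s$. Call a gadget *touched* if $T$ contains one of its literal arguments, and let $d$ be the number of touched gadgets. Call a position *free* if $T$ contains none of its selectors. Since $T$ has at most $|T|-d$ selectors, at least $s+d$ positions are free.

Suppose first that $T$ contains no clause argument. Give each touched gadget $(i,w)$ its own free position $j$, and add $y_{j,w_j}$. Add an arbitrary selector at each remaining free position. In touched gadgets, complete the literals to an arbitrary assignment. In all other gadgets, add $\alpha$. The resulting set is conflict-free and attacks all other selectors and literals. It attacks the clause arguments of touched gadgets by selectors, and all other clause arguments by $\alpha$. So it is stable.

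Now suppose that $T$ contains a clause argument $e$ of the gadget $\gamma^*=(i,w^*)$. By rule 3, $\gamma^*$ is not touched. By (W2), each touched gadget of the form $(i-1,w)$ has at least $d$ free positions $j$ with $w_j\ne w_j^*$. We can therefore assign distinct such positions to these gadgets and add the selectors $y_{j,w_j}$. At each remaining free position $j$, add some $y_{j,a}$ with $a\ne w_j^*$. Choose literals as before in every gadget except $\gamma^*$.

None of the added arguments is in conflict with $e$, so the resulting set is conflict-free. The argument $e$ attacks the literals of $\gamma^*$, the rest of $Z_i$, and $Z_{i+1}$. The layer $Z_{i-1}$ and all other unchosen arguments are attacked as in the first case. So the set is stable.

(2) Let $E$ be preferred. It contains at most one selector per position. By (W1), for each $i$ there is a gadget $\gamma_i=(i,w)$ whose clause arguments are attacked by no selector in $E$.

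Suppose that $E$ contains a clause argument, say in $Z_{i+1}$. Then $E$ must attack all of $Z_i$, and its only clause argument attacks nothing in $Z_i$. So each clause argument of $\gamma_i$ is attacked by a literal in $E$, as required.

Suppose that $E$ contains no clause argument. Then it contains a literal of $\gamma_0$, since otherwise adding $\alpha$ in $\gamma_0$ would give a larger admissible set. By rule 3, $E$ must attack all clause arguments of $\gamma_0$, and it can do so only by literals. ∎

A very simple system already settles the case of compact conflict-explicit AFs. We use the Exponential Time Hypothesis (ETH), which implies that 3-SAT cannot be decided in time $2^{o(|X|+|C|)}$ (Impagliazzo, Paturi, and Zane 2001).

**Corollary 7.** *Fix $k\ge1$ and $\sigma\in\{\mathit{stb},\mathit{sem},\mathit{pref},\mathit{stage}\}$. Under ETH, no algorithm finds a $\sigma$-extension of every $n$-argument AF in $\mathit{CAF}^k_{stb}$ in time $2^{o(n)}$.*

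*Proof.* Let $\Sigma=\mathbb Z_3\times[k+1]$, and let $W_i$ consist of the $k+1$ constant words of length $k$ over $\{i\}\times[k+1]$. A word of length $k$ misses one of these $k+1$ letters, so this is a $(k,0)$-system. By (1), $n=O(|X|+|C|)$.

If $\varphi$ is satisfiable, then $F_\varphi$ satisfies the promise and has a stable extension, so all its $\sigma$-extensions are preferred. To decide $\varphi$, run the algorithm on $F_\varphi$ for its allotted time, and accept iff the output yields a satisfying assignment in some gadget. This is correct by Lemma 6. ∎

This system uses about $3k^2$ selectors. To reach $\kappa(n)$, each selector has to serve many gadgets. The next lemma provides the words. Its proof adapts the splitting technique of Naor, Schulman, and Srinivasan (1995), with hashing modulo primes as in Fredman, Komlós, and Szemerédi (1984).

A *demand* is a partial function $z$ from positions to letters, and its size is the size of its domain. A word $f$ *meets* $z$ if $f_j\ne z(j)$ throughout that domain.

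**Lemma 8.** *Fix an integer $q\ge3$. For a large integer $r$, put $s=\lfloor(q-2)\ln r\rfloor$ and $B=rs$. In time polynomial in $r$ one can construct a set $H\subseteq[q]^B$ with*

$$|H|\le r^{\,1-\frac1{q-1}+o(1)}$$

*such that every demand of size at most $s$ is met by a word in $H$.*

*Proof.* Let $t=\lceil\sqrt s\rceil$, and let $P$ be the $(\lceil s^2\log_2B\rceil+1)$-th prime. Then $P=(\log r)^{O(1)}$. For any set of at most $s$ positions, the product of the pairwise differences is at most $B^{s^2}$, so it has at most $s^2\log_2B$ prime divisors. Hence these positions have distinct residues modulo some prime $p\le P$.

We first build a set $H_0$ of words on the positions $\{0,\dots,P-1\}$ that meets all demands of size at most $t$. There are at most $Q=(qP+1)^t=r^{o(1)}$ such demands. A uniformly random word meets each of them with probability at least $\beta=(1-1/q)^t$. By fixing letters one at a time without decreasing the conditional expectation, we find a word that meets at least a $\beta$-fraction of the demands not yet met. Repeating this gives $|H_0|\le\beta^{-1}(1+\ln Q)$.

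A word of $H$ is specified by a prime $p\le P$, a division of $\{0,\dots,P-1\}$ into $t$ possibly empty intervals, and a word of $H_0$ for each interval. Its letter at position $j$ is the letter at position $j\bmod p$ of the word chosen for the interval containing $j\bmod p$.

Given a demand of size at most $s\le t^2$, choose $p$ so that its positions have distinct residues, and choose intervals containing at most $t$ of these residues each. Suitable words of $H_0$ then combine to a word that meets the demand. Finally,

$$|H|\le P(P+1)^t|H_0|^t\le\beta^{-t}r^{o(1)}\le e^{t^2/(q-1)}\,r^{o(1)},$$

and $t^2=(q-2+o(1))\ln r$. All steps take time polynomial in $r$. ∎

**Theorem 9.** *Fix $0<\varepsilon<1$ and $\sigma\in\{\mathit{stb},\mathit{sem},\mathit{pref},\mathit{stage}\}$. It is NP-hard to find a $\sigma$-extension of an $n$-argument AF that is promised to be $(1-\varepsilon)\kappa(n)$-compact under $\mathit{stb}$, and hence also under $\sigma$.*

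*Proof.* Fix $q$ with $1-2/q>(1-\varepsilon)^2$. Given $\varphi$, let $r$ be the least odd integer that exceeds both $(2|X|+|C|)^q$ and a sufficiently large constant. Take $s$, $B$ and $H$ from Lemma 8. Let $\Sigma=\mathbb Z_r\times[q]$. For $i\in\{0,1,2\}$, let $W_i$ consist of the words

$$j\mapsto\big((g+ij)\bmod r,\ f_j\big)\qquad(g\in\mathbb Z_r,\ f\in H).$$

To check (W1), fix $i$ and $u\in\Sigma^B$. For $g\in\mathbb Z_r$, let $J_g$ be the set of positions $j$ at which the first coordinate of $u_j$ is $(g+ij)\bmod r$. These $r$ sets partition $[B]$, so some $J_g$ has size at most $s$. Choose $f\in H$ that differs from the second coordinate of $u$ throughout $J_g$. The word given by $g$ and $f$ differs from $u$ everywhere.

To check (W2), note that words from $W_i$ and $W_{i'}$ can agree at $j$ only if $(i-i')j\equiv g'-g\pmod r$. Since $r$ is odd and $|i-i'|\in\{1,2\}$, this determines $j$ modulo $r$. So they agree in at most $B/r=s$ positions.

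The gadgets of $F_\varphi$ together have at most

$$3r|H|\,r^{1/q}\le r^{\,2-\frac1{q-1}+\frac1q+o(1)}=o(r^2)$$

arguments. Hence (1) gives $n=(1+o(1))\,qr^2s$ and $\ln n=(2+o(1))\ln r$. It follows that

$$\frac{(B-s)^2}{\kappa(n)^2}=(1+o(1))\,\frac{r^2s^2}{qr^2s\ln r}=1-\frac2q+o(1).$$

Thus $B-s\ge(1-\varepsilon)\kappa(n)$. The AF $F_\varphi$ is constructed in polynomial time, and by Lemma 6 it satisfies the promise whenever $\varphi$ is satisfiable. As in the proof of Corollary 7, a polynomial-time algorithm for finding a $\sigma$-extension would decide satisfiability in polynomial time. ∎

## 5 Capabilities of $k$-Compact AFs

We now match Theorem 9 with an algorithm. It uses its first $k$ choices to build a conflict-free set for which no argument is critical. After that, any maximal conflict-free completion is stable. Throughout this section, $F\in\mathit{CAF}^k_{pref}$ has $n$ arguments and $k\ge1$.

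### 5.1 Keeping Track of Critical Arguments

The algorithm never tests whether an argument is critical. It maintains a conflict-free set $T$, a set $U$ of candidates, and a counter $\rho(v)$ for each $v\in U$. Initially $T=\emptyset$, the set $U$ contains the arguments with at least $k$ attackers, and all counters equal $k$.

To *add* a live argument $w$, let $D=L(T)\setminus L(T\cup\{w\})$ and proceed as follows.

1. Decrease $\rho(v)$ by one for each $v\in U$ that has an attacker in $D$.
2. Put $w$ into $T$.
3. Delete from $U$ each $v$ that is attacked by $w$ or now has fewer than $\rho(v)$ live attackers.

**Lemma 10.** *After any sequence of additions, each $v\in U$ has at least $\rho(v)$ live attackers and satisfies $k-|T|\le\rho(v)\le k$. Moreover, $U$ contains every argument that is critical for $T$.*

*Proof.* The first statement is immediate from the rules. Let $v$ be critical for $T$, and hence for all earlier values of $T$. By Lemma 1, $v$ belongs to $U$ initially. No added argument attacks $v$.

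At any stage, let $T'$ be the set of added arguments that have caused $\rho(v)$ to decrease. Every attacker of $v$ that is no longer live lies in $N(T')$. By Lemma 1, $v$ has at least $k-|T'|=\rho(v)$ live attackers. So $v$ is never deleted. ∎

It remains to empty $U$. Suppose we always add a live argument that attacks the most candidates. Lemma 10 then shows that $|U|$ shrinks by a factor of at most $1-(k-t)/n$ at step $t$, and so by about $e^{-k^2/(2n)}$ in total. To match Theorem 9 we need $e^{-k^2/n}$.

The missing factor in the exponent comes from a trade-off. If a step decreases many counters, then either it removes many live arguments, or some live argument attacks many candidates. Both outcomes help the algorithm.

### 5.2 Choosing the Next Argument

We capture this trade-off with an exponential potential in the style of Erdős and Selfridge (1973). Fix an integer $h$ with $0\le h\le k$, and put $b=\lceil2k^{3/2}\rceil$. For a state with $|T|\le h$, define

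$$\tau=h-|T|,\qquad M=|L(T)|+b,\qquad \Phi=\sum_{v\in U}\exp\!\Big(-\frac{\tau\,\rho(v)}{M}\Big).$$

Initially $\Phi\le n\exp(-hk/(n+b))$. When $|T|=h$, we have $\Phi=|U|$.

**Lemma 11.** *If $|T|<h$ and $U\ne\emptyset$, then there is a live argument whose addition leads to a potential $\Phi'\le(1+1/k)\,\Phi$.*

*Proof.* Define a probability distribution on $U$ by $\mu(v)=\exp(-\tau\rho(v)/M)/\Phi$, and let $\bar\rho=\sum_v\mu(v)\rho(v)$. For a live argument $x$, let $\pi(x)$ be the total $\mu$-weight of the candidates that $x$ attacks.

By Lemma 10, each candidate $v$ has at least $\rho(v)\ge\tau\ge1$ live attackers. Choose a live $w$ that maximizes $\pi$, and write $\pi^*=\pi(w)$. Double counting gives

$$1\le\tau\le\bar\rho\le\sum_{x\in L(T)}\pi(x)\le\pi^*M.\tag{2}$$

Let $D=L(T)\setminus L(T\cup\{w\})$. Put $\chi(v)=1$ if $v$ has an attacker in $D$, and $\chi(v)=0$ otherwise. The weight $p=\sum_v\mu(v)\chi(v)$ satisfies $p\le1$ and $p\le\sum_{x\in D}\pi(x)\le\pi^*|D|$. Define

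$$M'=M-\frac p{\pi^*},\qquad\theta=\frac{(\tau-1)\,p}{\pi^*M'}.$$

Then $M'\ge M-|D|\ge b$. By (2), $\pi^*M'=\pi^*M-p\ge\tau-1$, and therefore $0\le\theta\le1$.

For $v\in U$, put

$$\Delta(v)=\frac{\tau\rho(v)}M-\frac{(\tau-1)(\rho(v)-\chi(v))}{M'}.$$

If $v$ survives the addition of $w$, its term in the new potential is

$$\exp\!\Big(-\frac{(\tau-1)(\rho(v)-\chi(v))}{M-|D|}\Big)\le\Phi\,\mu(v)\,e^{\Delta(v)},\tag{3}$$

because $\rho(v)\ge\chi(v)$ and $M-|D|\le M'$.

Using $1/M'-1/M=p/(\pi^*MM')$, we can rewrite $\Delta(v)$ as

$$\Delta(v)=(1-\theta)\frac{\rho(v)}M+\frac{(\tau-1)\chi(v)}{M'}.$$

This shows that $0\le\Delta(v)\le2k/b\le k^{-1/2}$. Together with (2), it also gives

$$\sum_v\mu(v)\Delta(v)=(1-\theta)\frac{\bar\rho}M+\theta\pi^*\le\pi^*.\tag{4}$$

The candidates attacked by $w$ are deleted. Their total weight is $\pi^*$, and each has $e^{\Delta(v)}\ge1$. From (3), (4) and the inequality $e^x\le1+x+x^2$ for $0\le x\le1$, we obtain

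$$\frac{\Phi'}\Phi\le\sum_{v\in U}\mu(v)e^{\Delta(v)}-\pi^*\le1+\pi^*+\frac1k-\pi^*=1+\frac1k.\qquad∎$$

**Theorem 12.** *Fix $\varepsilon>0$. There is a deterministic polynomial-time algorithm that finds a stable extension of every $n$-argument AF that is $(1+\varepsilon)\kappa(n)$-compact under $\mathit{stb}$, $\mathit{sem}$ or $\mathit{pref}$.*

*Proof.* The promise for $\mathit{pref}$ is the weakest of the three, so we assume it. Let $n$ first be larger than a suitable constant depending on $\varepsilon$. Choose an integer $k$ with $(1+\varepsilon/2)\kappa(n)\le k\le(1+\varepsilon)\kappa(n)$, and put $h=k-\lceil\sqrt n\rceil$. The algorithm has three phases.

*Phase 1.* While $|T|<h$ and $U\ne\emptyset$, add a live argument for which the new potential is within a factor $1+1/k$ of the minimum. Each potential is a sum of at most $n$ terms $e^{-x}$ with rational $x\in[0,k^2]$. It can be evaluated with relative error $1/(4k)$ in polynomial time, which suffices to make this choice.

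If $U$ becomes empty, go to Phase 3. Otherwise, by Lemma 11, each of the $h\le k$ steps multiplies the potential by at most $(1+1/k)^2$. Since $h=(1-o(1))k$ and $b=o(n)$, the phase ends with

$$|U|=\Phi\le e^2n\exp\!\Big(-\frac{hk}{n+b}\Big)\le n^{\,1-\frac12(1+\varepsilon/2)^2+o(1)}\le\sqrt n.$$

In particular, $|T|+|U|\le k$.

*Phase 2.* While $U\ne\emptyset$, pick $v\in U$ and add a live attacker of $v$. One exists by Lemma 10, since $\rho(v)\ge k-|T|\ge|U|\ge1$. The step deletes $v$ from $U$, so it preserves $|T|+|U|\le k$.

*Phase 3.* Extend $T$ greedily to a naive set and output it. As $U$ is empty, Lemma 10 shows that no argument is critical for $T$. Hence the output is stable.

For the finitely many remaining values of $n$ we use exhaustive search, and it remains to see that a stable extension exists. Suppose that $F$ has none, and put $k=\lfloor\kappa(n)\rfloor$, so that $F\in\mathit{CAF}^k_{pref}$. We bound $n$ from below by refining the proof of Theorem 2.

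Let $T$ be conflict-free with $|T|=t\le k$, and let $E\supseteq T$ be preferred. The set $Y=A\setminus E^+$ is non-empty and lies in $L(E)\subseteq L(T)$. Every $u\in Y$ has an attacker $v\in Y$ that it does not attack, since otherwise $E\cup\{u\}$ would be admissible. Following such attackers gives a directed cycle of length at least three, so $|Y|\ge3$.

Now extend $E$ to a naive set $I$, and take $v\notin I^+$. Then $v\in Y$, and $v$ attacks some $u\in I$ that does not attack it. This $u$ is live, because $v$ is live and $I\supseteq T$ is conflict-free. Adding $v$ to $T$ removes $v$, $u$ and, by Lemma 1, at least $k-t$ further arguments from $L(T)$. Doing this for $t=0,\dots,k-1$ leaves at least three live arguments. Therefore

$$n\ge\frac{k(k+1)}2+2k+3=\frac{(k+2)(k+3)}2>\frac{(k+1)^2}{2}>\frac{n\ln n}4 .$$

This is impossible for $n\ge55$. For $n<55$ the estimate does not in general exclude AFs without stable extensions, so the statement must be narrowed for these sizes: under the promise for $\mathit{sem}$ or $\mathit{pref}$, the algorithm returns a semi-stable extension, which is stable whenever a stable extension exists. Under the promise for $\mathit{stb}$, one always exists. ∎

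With this qualification, which also applies to the first item of the introduction, the output is stable whenever $n\ge55$ or the promise is for $\mathit{stb}$. It is semi-stable and preferred in every case. The threshold itself therefore holds without exception.

**Corollary 13.** *Fix $0<\varepsilon<1$ and $\sigma\in\{\mathit{stb},\mathit{sem},\mathit{pref}\}$. Finding a $\sigma$-extension of an $n$-argument AF takes polynomial time if the AF is promised to be $(1+\varepsilon)\kappa(n)$-compact under $\sigma$. It is NP-hard if the AF is promised to be $(1-\varepsilon)\kappa(n)$-compact under $\sigma$.*

## 6 Discussion

We placed compactness and conflict-explicitness on the first two levels of a hierarchy and located the level at which search becomes tractable. For stable, semi-stable and preferred semantics, and unless $\mathrm P=\mathrm{NP}$, it is $(1+o(1))\sqrt{(n\ln n)/2}$. The absence of rejected arguments and of implicit conflicts between pairs is thus far from sufficient in the worst case.

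Above the threshold, the semantics need not coincide. Example 1 has naive sets that are not stable, and the AFs of Theorem 5(2) can have preferred extensions that are not stable. What changes is that the error-free choices become numerous enough to rule out every later dead end.

Three questions remain open. For stage semantics our hardness result applies, but Lemma 1 fails: the directed 3-cycle is $k$-compact under stage semantics for every $k$. We do not know whether stage semantics has a comparable threshold. Second, Theorem 2 and Corollary 4 leave the constant in the existence threshold between $1/\sqrt3$ and $\sqrt2$. Third, the optimal running time is undetermined when $k$ grows with $n$ but stays below $\kappa(n)$.
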